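# The exact minimax error of discriminant analysis via projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the classification of two normal groups with unequal covariance matrices. Discriminant analysis via projections (DAP) applies the quadratic rule on the plane spanned by the two group-specific Fisher directions. We ask how well it performs on a problem that a linear rule can solve. If some linear rule has error at most $\Phi(-m)$ in each group, we show that the worst-case error of DAP is exactly

$$G(m)=\max_{\tau\ge0}\mathbb E\,\Phi(-|m+\tau Z|)\sim(\pi e^{1/2}m)^{-1},\qquad Z\sim\mathcal N(0,1).$$

Thus a linear error of 1% guarantees 8.3%, and nothing better. No method can avoid this loss in high dimensions. When both directions are $s$-sparse and $s\log p\ll n\le p-5$, the minimax misclassification error is $G(m)+o(1)$, and the group-lasso DAP estimator attains it under standard design conditions. In contrast, every procedure that outputs a linear rule has worst-case error at least $1/4$. The minimax error falls below $G(m)$ as soon as $n/p$ exceeds one by a fixed amount.

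## 1 Introduction

We observe $n$ independent copies of a pair $(X,Y)$, where $Y\in\{1,2\}$ and $X\mid Y=g\sim\mathcal N(\mu_g,\Sigma_g)$ on $\mathbb R^p$, and wish to predict the label of a new observation. Let $\delta=\mu_1-\mu_2$. With a common covariance matrix $\Sigma$, sparsity of $\Sigma^{-1}\delta$ makes the error of the best linear rule attainable with far fewer than $p$ observations (Cai and Liu, 2011; Mai et al., 2012).

For unequal covariance matrices, Gaynanova and Wang (2019) assume that $\Sigma_1^{-1}\delta$ and $\Sigma_2^{-1}\delta$ are sparse. They estimate both vectors by the group lasso and apply quadratic discriminant analysis to the two projections. They call the method discriminant analysis via projections, or DAP, and prove variable selection consistency. Wang and Wang (2026) extend it to several groups. They show that the sample rule agrees asymptotically with its population version when $s^2\log p=o(n)$ and a minimal signal condition holds. These results do not bound the error of the population version. There is reason for concern: Wu and Hao (2022) remark that the DAP plane can be orthogonal to the best one-dimensional projection.

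Optimality theory has taken the Bayes rule as its benchmark. Cai and Zhang (2021) obtain nearly matching rates when $\Sigma_2^{-1}-\Sigma_1^{-1}$ is also sparse. They show that without structural assumptions the Bayes error is unattainable for $p\gtrsim n$. This leaves open what error is attainable when only the two directions are sparse.

In this work we use the best linear rule as the benchmark. Its direction has the form $\{t\Sigma_1+(1-t)\Sigma_2\}^{-1}\delta$ (Anderson and Bahadur, 1962), and DAP keeps only the endpoints $t=0$ and $t=1$. We ask how much is lost by discarding the directions in between, and whether another method could recover it.

Our main contribution is that one function $G$ answers both questions. It is the exact worst-case error of population DAP. It is also the limiting minimax error over all procedures when $s\log p\ll n\le p-5$. The guarantee for the DAP estimator needs no minimal signal condition and no separation between the two directions. Finally, the range of sample sizes cannot be extended to $\gamma p$ for any $\gamma>1$.

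Section 2 studies the population rule, Section 3 gives the minimax theory, and Section 4 discusses what remains open. Proofs are in the appendices.

**Notation:** We write $\Phi$ for the standard normal distribution function and $Z,Z_1,Z_2,Z_3$ for independent standard normal variables. We let $\sigma_g(v)=(v^{\mathrm T}\Sigma_gv)^{1/2}$, and use $\|\cdot\|$ for the Euclidean and operator norms. Index sets in subscripts denote subvectors and submatrices. The error of a rule $h$ is $R(h)=\mathrm{pr}\{h(X)\ne Y\}$, and $R^*(V)$ is the Bayes error based on $V^{\mathrm T}X$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$. Throughout, the groups are equally likely, $\Sigma_g$ is positive definite and $\delta\ne0$.

## 2 The error of the population rule

### 2.1 Review of linear rules and projections

Define the margin of a direction $v\neq0$, and the best margin, by

$$m(v)=\frac{v^{\mathrm T}\delta}{\sigma_1(v)+\sigma_2(v)},\qquad m_{\rm lin}=\max_v m(v).$$

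The rule that chooses group 1 when $v^{\mathrm T}x$ exceeds a threshold has group errors $\Phi(-z_1)$ and $\Phi(-z_2)$, where $z_1\sigma_1(v)+z_2\sigma_2(v)=v^{\mathrm T}\delta$. The larger error is therefore at least $\Phi\{-m(v)\}$, and one threshold makes both equal to this value. Hence $m_{\rm lin}\ge m$ if and only if some linear rule has both errors at most $\Phi(-m)$ (Anderson and Bahadur, 1962).

Let $\psi_g=\Sigma_g^{-1}\delta$. The error of population DAP is $R_{\rm DAP}=R^*([\psi_1\ \psi_2])$. Let $\Delta_g^2=\delta^{\mathrm T}\Sigma_g^{-1}\delta$. Since $\Delta_g=\max_v v^{\mathrm T}\delta/\sigma_g(v)$,

$$\bar m:=(\Delta_1^{-1}+\Delta_2^{-1})^{-1}\ \ge\ m_{\rm lin}.$$

### 2.2 The exact worst case

For $m>0$, let

$$H(m,\tau)=\mathbb E\,\Phi(-|m+\tau Z|),\qquad G(m)=\max_{\tau\ge0}H(m,\tau).$$

**Proposition 1.** *The function $G$ is strictly decreasing and Lipschitz, and $G(m)>\Phi(-m)$. Moreover,*

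$$\exp\Big\{-\frac1{5(3m^2-2)^2}\Big\}\le\pi e^{1/2}m\,G(m)\le1,$$

*where the lower bound is for $m^2>2/3$.*

Table 1 shows that these bounds nearly determine $G$.

Table 1: Bounds on $G(m)$ from Proposition 1, rounded outwards.

| $\Phi(-m)$, % | 10 | 5 | 1 | 0.1 | 0.0001 |
|---|---|---|---|---|---|
| $G(m)$, % | 14.71–15.07 | 11.67–11.74 | 8.29–8.30 | 6.24–6.25 | 4.06–4.07 |

To bound $R_{\rm DAP}$, we construct a rule on the DAP plane whose boundary is a pair of lines. Let $t_g=\psi_g/\Delta_g^2$ and $a_g(x)=t_g^{\mathrm T}(x-\mu_g)$. The rule $h^\circ$ chooses group 1 if and only if

$$\{\Delta_1a_1(x)+\Delta_2a_2(x)\}\{a_2(x)-a_1(x)\}>0. \tag{1}$$

**Theorem 1.** *The rule $h^\circ$ has error at most $G(\bar m)$ in each group. Consequently $R_{\rm DAP}\le G(\bar m)\le G(m_{\rm lin})$. For every $p\ge3$ and $m>0$,*

$$\sup\{R_{\rm DAP}:\ m_{\rm lin}\ge m\}=G(m).$$

Theorem 1 can be applied to projected data $V^{\mathrm T}X$, whose Mahalanobis distances are at least $|v_g^{\mathrm T}\delta|/\sigma_g(v_g)$. This gives a guarantee for arbitrary directions.

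**Corollary 1.** *If $V=[v_1\ v_2]$ and $v_g^{\mathrm T}\delta\ne0$ for $g=1,2$, then*

$$R^*(V)\le G\bigg[\Big\{\frac{\sigma_1(v_1)}{|v_1^{\mathrm T}\delta|}+\frac{\sigma_2(v_2)}{|v_2^{\mathrm T}\delta|}\Big\}^{-1}\bigg].$$

Each direction needs to be good only for its own group, and $V$ may have rank one.

### 2.3 Connection with Fisher's rule

The worst case already occurs with three variables. Let $\tilde Y=3-2Y\in\{-1,1\}$. For $\tau>0$ and $\rho\in(0,1)$, put $a=m\{1+\tau^2(1-\rho^2)\}^{1/2}$ and

$$X_1=\tilde YX_2+Z_1,\qquad X_2=a+\tau Z_2,\qquad X_3=\rho\tilde YZ_2+(1-\rho^2)^{1/2}Z_3, \tag{2}$$

with $Z_1,Z_2,Z_3$ independent of $Y$.

**Proposition 2.** *In model (2), $\psi_1=2a(1,-1,0)^{\mathrm T}$, $\psi_2=2a(1,1,0)^{\mathrm T}$ and $R_{\rm DAP}=H(a,\tau)$. Fisher's rule with the pooled covariance matrix has error $\Phi(-m)$ in each group. Every direction in the DAP plane has margin at most $a(1+\tau^2)^{-1/2}$.*

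Within either group, $X_2$ is the best variable for removing noise from $X_1$, so neither $\psi_g$ uses $X_3$. However, the sign with which $X_2$ must be used depends on the unknown label. The slightly noisier $X_3$ works with the same sign in both groups.

### 2.4 Comparable covariance matrices

The loss is much smaller when $\Sigma_1$ and $\Sigma_2$ are close to proportional. Let

$$\mathrm{eff}(\kappa)=\frac{4\kappa^{1/4}(1+\kappa^{1/2})}{\kappa+6\kappa^{1/2}+1}.$$

**Theorem 2.** *Suppose that $m_{\rm lin}\ge m$ and that the ratio of the extreme eigenvalues of $\Sigma_1^{-1}\Sigma_2$ is at most $\kappa$. Then the DAP plane contains a direction with margin at least $\mathrm{eff}(\kappa)m$, so $R_{\rm DAP}\le\Phi\{-\mathrm{eff}(\kappa)m\}$. For fixed $\kappa>1$ and $p\ge3$, the ratio of the worst-case $R_{\rm DAP}$ to this bound tends to one as $m\to\infty$.*

For example, $\mathrm{eff}(10)\approx0.988$ and $\mathrm{eff}(100)\approx0.864$. The proof uses the Kantorovich inequality. A similar fourth root of the condition number appears for extended Krylov subspaces (Druskin and Knizhnerman, 1998).

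## 3 Minimax error in high-dimensional settings

We use the following assumptions from Gaynanova and Wang (2019).

**Assumption 1** (Sparsity). *The union $A$ of the supports of $\psi_1$ and $\psi_2$ has at most $s$ elements.*

**Assumption 2** (Irrepresentability). *Let $\beta_{gj}=\Sigma_{gAA}^{-1}\Sigma_{gAj}$. Whenever $u_{1i}^2+u_{2i}^2\le1$ for all $i\in A$, we have $\|(\beta_{1j}^{\mathrm T}u_1,\beta_{2j}^{\mathrm T}u_2)\|\le1-\alpha$ for all $j\notin A$.*

**Assumption 3.** *The eigenvalues of $\Sigma_{gAA}$ lie in $[1/L,L]$, and the diagonal entries of $\Sigma_g$ are at most $L$.*

Fix $m>0$, $\alpha\in(0,1)$ and $2\le s\le p$. Let $\mathcal P$ be the set of models satisfying Assumption 1 and $m_{\rm lin}\ge m$. Let $\mathcal P_0\subset\mathcal P$ be those that also satisfy Assumptions 2 and 3. The minimax error is

$$M_n=\inf_{\hat h}\sup_{\mathcal P}\mathbb E R(\hat h),$$

where the infimum is over all procedures based on $n$ observations.

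### 3.1 The minimax error

**Theorem 3.** *There is an absolute constant $C$ such that, for $n\le p-5$,*

$$G(m)\le M_n\le G(m)+C(s\log p/n)^{1/2}.$$

*The lower bound also holds over $\mathcal P_0$ if $L$ exceeds a constant depending only on $m$. For $n\le p-5$, every procedure that outputs a linear rule has $\sup_{\mathcal P}\mathbb ER(\hat h)\ge1/4$.*

The lower bounds have no remainder term, and they hold even if $A$ is known. The last statement explains why a quadratic step is needed. Every model in $\mathcal P$ has an accurate linear rule, yet only a nonlinear output can have worst-case error tending to zero as $m$ grows.

The proof hides $X_3$ behind a large linear combination of noise variables. Related obstructions are known for estimating the noise level in regression with $p>n$ (Verzelen and Gassiat, 2018; Azriel, 2019). The construction is ill-conditioned, but this is unnecessary when $n=o(p)$.

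**Proposition 3.** *For every $\zeta>0$ there is an $L'=L'(m,\zeta)$ with the following property. Restrict $\mathcal P$ to models in which all eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/L',L']$. If $n/p\to0$, the minimax error over this class is eventually at least $G(m)-\zeta$.*

### 3.2 Optimality of the group-lasso estimator

The upper bound in Theorem 3 uses exhaustive search. On $\mathcal P_0$, the original convex method suffices. Let $n_g$, $\bar x_g$ and $S_g$ be the size, mean and covariance matrix (with divisor $n_g$) of the sample from group $g$. Put $d=\bar x_1-\bar x_2$ and $r_g=1-n_g/n$. Estimator (6) of Gaynanova and Wang (2019) is

$$\hat V=\operatorname*{argmin}_{[v_1\ v_2]}\bigg[\frac12\sum_{g=1}^2\big\{v_g^{\mathrm T}S_gv_g+(r_gd^{\mathrm T}v_g-1)^2\big\}+\lambda\sum_{j=1}^p(v_{1j}^2+v_{2j}^2)^{1/2}\bigg]. \tag{3}$$

The rule $\hat h_{\rm DAP}$ is sample quadratic discriminant analysis on the column space of $\hat V$, fitted to the same data. We assign an arbitrary label when it is undefined.

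**Theorem 4.** *Let $n\le p$ and $\lambda=C_\lambda(\log p/n)^{1/2}$, where $C_\lambda$ exceeds a constant depending only on $\alpha$ and $L$. Then, with $C$ depending only on $m,\alpha,L,C_\lambda$,*

$$\sup_{\mathcal P_0}\mathbb ER(\hat h_{\rm DAP})\le G(m)+C(s\log p/n)^{1/2}.$$

By Theorem 3, DAP is therefore asymptotically minimax over $\mathcal P_0$ when $s\log p\ll n\le p-5$.

### 3.3 The threshold at $n=p$

**Theorem 5.** *For all $n$, $\Phi(-m)\le M_n\le\Phi(-m)+C(p/n)^{1/2}$ with an absolute constant $C$. Moreover, for every $\gamma>1$ there is a $c=c(m,\gamma)>0$ such that*

$$\limsup M_n\le G(m)-c$$

*whenever $p\to\infty$, $s\log p=o(p)$ and $n\ge\gamma p$.*

Thus observations beyond the order $s\log p$ do not reduce the limiting minimax error until their number reaches the dimension. One source of improvement beyond this point is the matrix-weighted average $(S_1+S_2)^{-1}(S_1t_1+S_2t_2)$ of the two DAP directions.

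## 4 Discussion

We have shown that the two DAP directions can turn an exponentially small linear error into an error of order $1/m$. When these directions are the only sparse objects in the model, the same loss is forced on every method with $n\le p-5$. These are worst-case statements, and Theorem 2 shows that a large loss of margin requires covariance matrices that are far from proportional.

We have not determined the limit of $M_n$ when $n/p\to\gamma\in(1,\infty)$, and we do not claim that the remainder terms are optimal. It also remains open whether a polynomial-time method attains $G(m)$ over all of $\mathcal P$.

## Appendix A Proofs of propositions

*Proof of Proposition 1.* The maximum exists because $H$ is continuous and $H(m,\tau)\to0$ as $\tau\to\infty$. The function $H$ is Lipschitz in $m$, uniformly in $\tau$, so $G$ is Lipschitz. Strict monotonicity follows from

$$G(m)=\max_{\omega\ge0}\mathbb E\,\Phi(-m|1+\omega Z|). \tag{A.1}$$

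As $\tau\to0$, $H(m,\tau)=\Phi(-m)+m\Phi'(m)\tau^2/2+o(\tau^2)$. Hence $G(m)>\Phi(-m)$, and every maximizing $\tau$ is positive.

Craig's (1991) formula states that $\Phi(-|x|)=\pi^{-1}\int_0^{\pi/2}\exp\{-x^2/(2\sin^2t)\}\,dt$. Gaussian integration gives

$$H(m,\tau)=\pi^{-1}\mathbb Ef(\tau^2+\sin^2T),\qquad f(y)=y^{-1/2}e^{-m^2/(2y)},$$

where $T$ has density $\sin t$ on $(0,\pi/2)$. The upper bound follows from $\max f=f(m^2)=e^{-1/2}/m$.

The variable $\sin^2T$ has mean $2/3$ and variance $4/45$. Take $\tau^2=m^2-2/3$ and $\xi=(\sin^2T-2/3)/m^2$. Then

$$-2\log\frac{f\{m^2(1+\xi)\}}{f(m^2)}=\int_0^\xi\frac{t\,dt}{(1+t)^2}\le\frac{\xi^2}{2\{1-2/(3m^2)\}^2}.$$

The right side has mean $2/\{5(3m^2-2)^2\}$. Jensen's inequality gives the lower bound. □

*Proof of Proposition 2.* We have $\delta=(2a,0,0)^{\mathrm T}$. Within each group, $\mathrm{cov}(X,X_1-\tilde YX_2)=(1,0,0)^{\mathrm T}$, which identifies $\psi_g$. Thus DAP observes $(X_1,X_2)$. The variable $X_2$ is independent of $Y$, and $X_1\mid X_2,Y\sim\mathcal N(\tilde YX_2,1)$. Therefore $R_{\rm DAP}=\mathbb E\,\Phi(-|X_2|)=H(a,\tau)$.

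In the pooled covariance matrix, $X_2$ is uncorrelated with $(X_1,X_3)$, and Fisher's score is $X_1-\tau\rho X_3$. Given $Y$, this score has mean $\tilde Ya$ and variance $1+\tau^2(1-\rho^2)$. Its margin is $m$.

Finally, for $v=(v_1,v_2,0)^{\mathrm T}$,

$$\sigma_1(v)+\sigma_2(v)=\|(v_1,\tau v_1+\tau v_2)\|+\|(v_1,\tau v_1-\tau v_2)\|\ge2|v_1|(1+\tau^2)^{1/2},$$

while $v^{\mathrm T}\delta=2av_1$. □

*Proof of Proposition 3.* Fix $\tau,\rho$ in (2) with $H(a,\tau)>G(m)-\zeta$. Let $q=p-2$, let $\xi\sim\mathcal N(0,I_q)$ be independent of (2), and draw $u$ uniformly from the unit sphere. Let $P_u$ be the model with observation $(X_1,X_2,X')$, where $X'=\xi+u(X_3-u^{\mathrm T}\xi)$. It is obtained by appending independent noise to (2) and rotating the last $q$ coordinates. Hence it lies in $\mathcal P$, and its eigenvalues are bounded above and below in terms of $\tau,\rho$.

Let $Q$ be the law under which $X'$ is standard normal and independent of $(Y,X_1,X_2)$. By Mehler's formula, with orthonormal Hermite polynomials $h_k$,

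$$\frac{dP_u}{dQ}=\sum_{k\ge0}\rho^kh_k(\tilde YZ_2)h_k(u^{\mathrm T}X'),\qquad \mathbb E_Q\Big(\frac{dP_u}{dQ}\frac{dP_w}{dQ}\Big)=\frac1{1-\rho^2u^{\mathrm T}w}.$$

The mutual information between $u$ and the sample is at most $I=n\,\mathrm{KL}(P_u\|Q)=-(n/2)\log(1-\rho^2)$.

Let $w$ be a draw from the posterior of $u$. The inner product of two independent uniform unit vectors is sub-Gaussian with variance proxy $1/q$. Data processing and the Donsker–Varadhan inequality therefore give $t\,\mathbb E|u^{\mathrm T}w|\le I+\log2+t^2/(2q)$ for all $t>0$. Thus $\mathbb E|u^{\mathrm T}w|\le\{2(I+\log 2)/q\}^{1/2}\to0$.

The posterior predictive law $\bar P$ of a new pair consequently satisfies $\mathbb E\chi^2(\bar P\|Q)\le\mathbb E|u^{\mathrm T}w|/(1-\rho^2)\to0$. Every rule has error at least $H(a,\tau)$ under $Q$. So every procedure has average error at least $H(a,\tau)-o(1)$. □

## Appendix B Proofs of main theorems

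*Proof of Theorem 1.* Let $U=a_2(X)-a_1(X)$. Since $t_g^{\mathrm T}\delta=1$, the variable $U$ has mean one in both groups. In group $g$, $\Delta_ga_g(X)$ is standard normal. It is independent of $U$, because

$$t_g^{\mathrm T}\Sigma_g(t_2-t_1)=\Delta_g^{-2}\delta^{\mathrm T}(t_2-t_1)=0.$$

Write $Z=\Delta_ga_g(X)$. The first factor in (1) equals $\Delta_2(U+Z/\bar m)$ in group 1 and $\Delta_1(-U+Z/\bar m)$ in group 2. In either group, the conditional error given $U$ is therefore $\Phi(-\bar m|U|)$. Since $U$ is normal with mean one, possibly degenerate, (A.1) bounds the error by $G(\bar m)$. The rule depends only on $\psi_1^{\mathrm T}x$ and $\psi_2^{\mathrm T}x$, so $R_{\rm DAP}\le G(\bar m)$.

For sharpness, take $\tau$ maximizing $H(m,\tau)$ in Proposition 2, append independent noise variables, and let $\rho\to1$. □

*Proof of Theorem 2.* Let $w$ have margin $m_{\rm lin}$. Put $t=\sigma_1(w)/\{\sigma_1(w)+\sigma_2(w)\}$ and $\Sigma_0=\Sigma_1/t+\Sigma_2/(1-t)$. Then $\{\sigma_1(v)+\sigma_2(v)\}^2\le v^{\mathrm T}\Sigma_0v$ for all $v$, with equality at $w$. Choose coordinates in which $\Sigma_0=I$ and $\Sigma_1/t=\mathrm{diag}(x_i)$. In these coordinates $m_{\rm lin}\le\|\delta\|$, and $m(v)\ge v^{\mathrm T}\delta/\|v\|$ whenever $v^{\mathrm T}\delta>0$.

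By assumption, there is an $x_0\in(0,1)$ such that all the odds ratios $y_i=x_i(1-x_0)/\{x_0(1-x_i)\}$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. The vector with entries $v_i=q_i\delta_i$, where

$$q_i=\frac{x_0^2}{x_i}+\frac{(1-x_0)^2}{1-x_i}=1+x_0(1-x_0)(y_i+y_i^{-1}-2),$$

belongs to the DAP plane. Moreover, $1\le q_i\le K:=(1+\kappa^{1/2})^2/(4\kappa^{1/2})$. Averaging with weights $\delta_i^2/\|\delta\|^2$ gives the Kantorovich inequality

$$\mathbb Eq^2\le(K+1)\mathbb Eq-K\le(K+1)^2(\mathbb Eq)^2/(4K).$$

Hence $m(v)\ge2K^{1/2}(K+1)^{-1}\|\delta\|=\mathrm{eff}(\kappa)\|\delta\|$.

For sharpness, use (2) with $\tau^2=\rho^2/(1-\rho^2)=(K-1)/2$. The two covariance matrices differ only in the sign of the covariance between $X_2$ and $(X_1,X_3)$. If $r$ is the corresponding multiple correlation, the eigenvalues of $\Sigma_1^{-1}\Sigma_2$ are $1$ and $\{(1+r)/(1-r)\}^{\pm1}$. Within a group, $X_1$ and $X_3$ measure $Z_2$ with independent errors, so

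$$(1-r^2)^{-1}=1+\tau^2+\rho^2/(1-\rho^2)=K.$$

The eigenvalue ratio is therefore $\kappa$. Also $b:=a(1+\tau^2)^{-1/2}=\mathrm{eff}(\kappa)m$. Finally,

$$H(a,\tau)\ge\mathrm{pr}(X_2+Z_1<0)-\mathrm{pr}(X_2<0)=\Phi(-b)-\Phi\{-b(1+\tau^{-2})^{1/2}\},$$

and the last term is $o\{\Phi(-b)\}$ as $m\to\infty$. □

*Proof of Theorem 3.* The rule $h^\circ$ belongs to the class of Lemma 1 with $k=s$ and $q=p$. Together with Theorem 1, this gives the upper bound.

For the lower bounds, let $\xi\sim\mathcal N(0,I_{p-3})$ be independent of (2). For a unit vector $u$ and $B>0$, consider the observation

$$\Big(X_1,\ X_2,\ \frac{X_3+Bu^{\mathrm T}\xi}{(1+B^2)^{1/2}},\ \xi\Big). \tag{B.1}$$

As in Proposition 2, $A=\{1,2\}$. The variable $X_3$ is a linear function of (B.1), so $m_{\rm lin}\ge m$ and the model lies in $\mathcal P$. The variables outside $A$ have unit variance, $\Sigma_{gAA}$ depends only on $\tau$, and $\Sigma_{gA^cA}=O(1/B)$. For large $B$ the model thus lies in $\mathcal P_0$, provided $L$ exceeds a constant depending on $\tau$.

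Draw $u$ uniformly from the sphere, and generate the $n$ training pairs and the test pair. Define a reference experiment by deleting the term $X_3$ from (B.1) in all $n+1$ observations.

Condition on the labels, all variables in (2), and the $(n+1)\times(p-3)$ matrix $\Xi$ of noise variables. Up to a common factor, the vector of third coordinates is $\Xi u+x_3/B$ in the original experiment and $\Xi u$ in the reference experiment, where $x_3$ is now fixed. Almost surely $\Xi$ has rank $n+1<p-3$, so $\Xi u$ has a Lebesgue density. Translation is continuous in $L^1$. By dominated convergence, the total variation distance between the two laws of the $n+1$ pairs tends to zero as $B\to\infty$.

In the reference experiment, the training data and the last $p-2$ test coordinates are jointly independent of the test triple $(Y,X_1,X_2)$. Every procedure there has error at least $H(a,\tau)$. Letting $B\to\infty$ gives the same lower bound on the worst-case error. Take $\tau$ maximizing $H(m,\tau)$ and let $\rho\to1$ to obtain $G(m)$.

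Now suppose that the output is linear. In the reference experiment, given $u$ and the training data, its score is an affine function of $(X_1,X_2)$ plus independent centered normal noise. By Proposition 2 its margin is at most $a(1+\tau^2)^{-1/2}$. Its overall error is therefore at least $\Phi\{-a(1+\tau^2)^{-1/2}\}/2$, which also holds for constant rules. Let $B\to\infty$, then $\rho\to1$, then $\tau\to\infty$. □

*Proof of Theorem 4.* Let $\epsilon=(s\log p/n)^{1/2}$. We may assume that $\epsilon$ is below a small constant, since the claim is otherwise trivial. By Hoeffding's inequality, normal concentration and Lemma 2, with probability at least $1-C/p$,

$$|n_g/n-1/2|+\|\bar x_{gA}-\mu_{gA}\|+\|S_{gAA}-\Sigma_{gAA}\|\lesssim\epsilon\qquad(g=1,2). \tag{B.2}$$

Events of probability $O(1/p)$ contribute $O(\epsilon)$ to the error, because $n\le p$. We condition on labels satisfying the bound in (B.2), and proceed in three parts.

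1. *Show that $\hat V$ is supported on $A$.* This is the conclusion of Theorem 1 of Gaynanova and Wang (2019). We include a short version of the primal-dual witness argument (Wainwright, 2009).

Let $\tilde V$ minimize (3) among matrices supported on $A$, and put $z_g=1-r_gd^{\mathrm T}\tilde v_g$. Comparison with $V=0$ gives $\tilde v_g^{\mathrm T}S_g\tilde v_g+z_g^2\le2$. The gradient of the loss is $\Gamma_g=S_g\tilde v_g-r_gz_gd$. It satisfies $\Gamma_{gA}=-\lambda u_g$, with $u_{1i}^2+u_{2i}^2\le1$. For $j\notin A$,

$$\Gamma_{gj}=-\lambda\beta_{gj}^{\mathrm T}u_g+(S_{gjA}-\beta_{gj}^{\mathrm T}S_{gAA})\tilde v_{gA}-r_gz_g(d_j-\beta_{gj}^{\mathrm T}d_A).$$

In group $g$, $X_j-\beta_{gj}^{\mathrm T}X_A$ is independent of $X_A$. Given the data on $A$, the second term is thus centered normal with variance at most $2L/n_g$. Sparsity of $\psi_g$ gives $\delta_j=\beta_{gj}^{\mathrm T}\delta_A$, and Assumption 3 gives $\|\beta_{gj}\|\le L$. So $d_j-\beta_{gj}^{\mathrm T}d_A$ is centered normal with variance $O(1/n)$. By a union bound, with probability at least $1-C/p$,

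$$\max_{j\notin A}\|(\Gamma_{1j},\Gamma_{2j})\|\le(1-\alpha)\lambda+C_L(\log p/n)^{1/2}<\lambda,$$

where $C_L$ depends only on $L$. Hence $\tilde V$ solves (3). All solutions share the same gradient, so all are supported on $A$. Since $S_{gAA}$ is positive definite, $\hat V=\tilde V$.

2. *Show that $R^*(\hat V)\le G(m)+C\epsilon$.* Fix $g$, drop it from the notation, and restrict to the coordinates in $A$. The function $\ell(v)=\sigma(v)^2+(r\delta^{\mathrm T}v-1)^2$ is minimized by a multiple $v^*$ of $\psi$. Since $\ell(v^*)\le1$, both $\|v^*\|$ and $|1-r\delta^{\mathrm T}v^*|$ are bounded. For $h=\hat v-v^*$, the optimality conditions give

$$(S+r^2dd^{\mathrm T})h=-\lambda u-(S-\Sigma)v^*+r(1-r\delta^{\mathrm T}v^*)(d-\delta)-r^2\{(d-\delta)^{\mathrm T}v^*\}d.$$

Multiplying by $h^{\mathrm T}$ and using (B.2) and $\|u\|\le s^{1/2}$ yields

$$\|h\|^2+(d^{\mathrm T}h)^2\lesssim\epsilon(\|h\|+|d^{\mathrm T}h|).$$

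Thus $\|h\|+|\delta^{\mathrm T}h|\lesssim\epsilon$, and $\ell(\hat v)-\ell(v^*)=\sigma(h)^2+r^2(\delta^{\mathrm T}h)^2\lesssim\epsilon^2$.

The minimum of $\ell$ over multiples of $v$ is $x/(x+r^2)$, where $x=\sigma(v)^2/(\delta^{\mathrm T}v)^2$. At $v^*$ we have $x=\Delta^{-2}\le m^{-2}$, so $\ell(v^*)$ is bounded away from one. It follows that $\delta^{\mathrm T}\hat v\neq0$ and $\sigma(\hat v)/|\delta^{\mathrm T}\hat v|\le\Delta^{-1}+C\epsilon$. Since $\Delta_1^{-1}+\Delta_2^{-1}\le1/m$, Corollary 1 and Proposition 1 give the claim.

3. *Show that $R(\hat h_{\rm DAP})\le R^*(\hat V)+C\epsilon$.* Use an orthonormal basis of the column space of $\hat V$, which has dimension at most two. The projected population covariance matrices have eigenvalues at least $1/L$. By (B.2), the fitted means, covariance matrices and priors have errors $O(\epsilon)$. Pinsker's inequality shows that the fitted and true joint laws are within $O(\epsilon)$ in total variation. The rule $\hat h_{\rm DAP}$ is Bayes for the fitted law, so its excess over $R^*(\hat V)$ is at most twice this distance. □

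*Proof of Theorem 5.* The model $\mu_1=-\mu_2=(m,0,\dots,0)^{\mathrm T}$, $\Sigma_1=\Sigma_2=I$ has Bayes error $\Phi(-m)$. Empirical risk minimization over linear rules, which have VC dimension $p+1$, gives the first upper bound by Lemma 1.

For the second statement, we may assume $\gamma=1+3\theta$ with $0<\theta\le1/6$. Let $N=\lceil(1+\theta)p/2\rceil$, so that $N<p\le2N$ for large $p$. With probability tending to one, the first $\lfloor(1+2\theta)p\rfloor$ observations contain $N+1$ from each group. We condition on this event, and now let $S_1,S_2$ be the unbiased covariance matrices of these two subsamples.

Choose $f_g\ne0$ in the kernel of $S_g$, and form the $3p+2$ features

$$x,\qquad S_g(S_1+S_2)^{-1}x,\qquad f_g^{\mathrm T}x\qquad(g=1,2).$$

Apply Lemma 1 with $k=2s$ to the remaining observations. There are at least $\theta p$ of them, so the expected excess error tends to zero. The class always contains $h^\circ$. It therefore suffices to show that, with probability at least $1/2$, it contains a rule with error at most $G(m)-2c$.

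For the analysis, choose coordinates with $\Sigma_1=\mathrm{diag}(\nu_1,\dots,\nu_p)$, $\nu_1\ge\dots\ge\nu_p$, and $\Sigma_2=I-\Sigma_1$. Then

$$S_g=N^{-1}\Sigma_g^{1/2}W_g^{\mathrm T}W_g\Sigma_g^{1/2}, \tag{B.3}$$

with independent standard normal $N\times p$ matrices $W_g$. Let $l=\lceil p/2\rceil$ and $J=\{1,\dots,l\}$. We choose small constants $\zeta$ and then $\eta$, depending only on $m$ and $\theta$, and consider three cases.

1. *Suppose $\bar m\ge m+\eta$.* Then $R(h^\circ)\le G(m+\eta)<G(m)$.

2. *Suppose $\nu_l\notin[\zeta,1-\zeta]$.* We treat $\nu_l<\zeta$; the other case follows by exchanging the groups and the sets $J$, $J^c$. Let $y=\Sigma_1^{1/2}f_1$, so that $W_1y=0$. By Lemma 2, with probability tending to one, $\|W_1\|\le3N^{1/2}$ and the columns of $W_1$ in $J$ have smallest singular value at least $(N^{1/2}-l^{1/2})/2$. Thus $\|y_J\|\le C_\theta\|y_{J^c}\|$, and

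$$\sigma_1(f_1)^2=\|y\|^2\le(1+C_\theta^2)\,\zeta\,\{\sigma_1(f_1)^2+\sigma_2(f_1)^2\}.$$

So $\omega=\sigma_1(f_1)/\sigma_2(f_1)$ is small when $\zeta$ is small. Consider the rule that chooses group 1 when $\{f_1^{\mathrm T}(x-\mu_1)\}^2<\sigma_1(f_1)\sigma_2(f_1)$. It belongs to the class, and its group errors are at most $\omega$ and $\omega^{1/2}$. Fix $\zeta$ so that both are below $G(m)/2$.

3. *Suppose $\bar m<m+\eta$ and $\nu_l\in[\zeta,1-\zeta]$.* Let $w$ have margin $m_{\rm lin}$, with $w^{\mathrm T}\delta=1$. Put

$$\hat v=(S_1+S_2)^{-1}(S_1t_1+S_2t_2).$$

The score $\hat v^{\mathrm T}x$ is a combination of at most $2s$ features, so all its threshold rules belong to the class. For $h=\hat v-w$, the Cauchy–Schwarz inequality gives

$$h^{\mathrm T}(S_1+S_2)h\le\sum_g(t_g-w)^{\mathrm T}S_g(t_g-w).$$

Since $\Delta_g^{-1}\le\sigma_g(w)\le1/m$, the right side has mean

$$\sum_g\{\sigma_g(w)^2-\Delta_g^{-2}\}\le\frac2m\Big(\frac1{m_{\rm lin}}-\frac1{\bar m}\Big)\le\frac{2\eta}{m^3}.$$

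By Markov's inequality and Lemma 3, with probability at least $3/4$ for large $p$,

$$E:=\sigma_1(h)+\sigma_2(h)\le C_{m,\theta,\zeta}\,\eta^{1/2}.$$

For $\eta\le1$ we also have $|h^{\mathrm T}\delta|\le m_{\rm lin}E\le(m+1)E$. Hence, for small $\eta$,

$$m(\hat v)\ge\frac{1-(m+1)E}{1/m+E}.$$

Fix $\eta$ so that $\Phi\{-m(\hat v)\}\le\{\Phi(-m)+G(m)\}/2$, which is less than $G(m)$.

In each case the improvement over $G(m)$ depends only on $m$ and $\theta$. □

## Appendix C Supporting lemmas

**Lemma 1.** *Empirical risk minimization over a class of VC dimension $D$ has expected error within $C(D/n)^{1/2}$ of the best rule in the class. Given $q\ge2$ features, consider the rules that choose group 1 when $\ell_1\ell_2>0$, where $\ell_1,\ell_2$ are affine functions of a common set of at most $k\le q$ features. For this class, $D\lesssim k\log q$.*

*Proof.* The first statement is standard (Devroye and Lugosi, 2001, Chapters 3 and 4). By Sauer's lemma for half-spaces, the class induces at most $q^k\{eN/(k+1)\}^{4(k+1)}$ labelings of $N\ge k+1$ points. This is less than $2^N$ when $N\ge Ck\log q$. □

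**Lemma 2** (Davidson and Szarek, 2001). *Let $W$ be a standard normal $N\times k$ matrix. With probability at least $1-2e^{-t^2/2}$, $\|W\|\le N^{1/2}+k^{1/2}+t$ and, if $k\le N$, the smallest singular value is at least $N^{1/2}-k^{1/2}-t$.*

**Lemma 3.** *In the setting of (B.3), suppose that $\nu_l\in[\zeta,1-\zeta]$. There is a $t=t(\theta,\zeta)>0$ such that the smallest eigenvalue of $S_1+S_2$ is at least $t^2$ with probability tending to one, uniformly in the $\nu_i$.*

*Proof.* Let $Q(f)=\max_g(f^{\mathrm T}S_gf)^{1/2}$, and let $\mathcal E$ be the event $\max_g\|W_g\|\le3N^{1/2}$. By Lemma 2, $\mathrm{pr}(\mathcal E)\to1$. On $\mathcal E$, the function $Q$ is 3-Lipschitz.

Fix $t\le1/2$. Let $\mathcal B$ be the event that $\mathcal E$ holds and $Q(f_0)\le t$ for some unit vector $f_0$. On $\mathcal B$, the set $\{f:\|f\|\ge1/2,\ Q(f)\le4t\}$ contains a ball of radius $t$. Writing $\Omega_j$ for the volume of the unit ball in $\mathbb R^j$, we obtain

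$$\mathrm{pr}(\mathcal B)\,\Omega_pt^p\le\int_{\|f\|\ge1/2}\mathrm{pr}\{Q(f)\le4t\}\,df.$$

We have $\sigma_1(f)\ge\zeta^{1/2}\|f_J\|$, $\sigma_2(f)\ge\zeta^{1/2}\|f_{J^c}\|$ and $\mathrm{pr}(\chi_N^2\le x^2N)\le(e^{1/2}x)^N$. Put $b=7t\zeta^{-1/2}$ and $F(x)=\min(1,b/\|x\|)$. By independence of the groups, the integrand is at most $F(f_J)^NF(f_{J^c})^N$. One of $\|f_J\|$ and $\|f_{J^c}\|$ is at least $1/3$, so the integrand is at most

$$(3b)^{N-l-1}F(f_J)^{l+1}F(f_{J^c})^{l+1}.$$

For $j\le l$, $\int_{\mathbb R^j}F^{l+1}\le(l+1)\Omega_jb^j$. Also $\Omega_l\Omega_{p-l}\le2^{p/2}\Omega_p$, since a product of two unit balls lies in a ball of radius $2^{1/2}$. Therefore

$$\mathrm{pr}(\mathcal B)\le(l+1)^2\{7(2/\zeta)^{1/2}\}^p\,(21t\zeta^{-1/2})^{N-l-1}.$$

Since $N-l-1\ge\theta p/2-2$, this tends to zero for sufficiently small $t=t(\theta,\zeta)$. □
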